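# Limits of approximation for preemptive scheduling with rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for preemptive scheduling with job-dependent rejection penalties when the number of machines is part of the input. All of them assume P ≠ NP.

Our main result is the exact trade-off between time and rejection in preemptive open shops. For $1\le t\le 2$, a polynomial time algorithm may stretch a deadline by the factor $t$ and save a fraction $t-1$ of the penalties saved by the best schedule that meets the deadline. No larger fraction can be guaranteed. Minimizing the makespan under a rejection budget has approximation threshold exactly 2.

For makespan plus penalties, Hoogeveen, Skutella and Woeginger obtained the ratio $e/(e-1)$ and proved APX-hardness. Using the recently announced Unique Games Theorem, we exclude the ratio 1.14 for open shops and the ratio 1.06 for unrelated machines. Without that theorem, we show that $e/(e-1)$ is optimal for open shops in which the operations of a job may overlap.

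**Key words.** scheduling – rejection – open shop – in-approximability – packing integer program – label cover

## 1. Introduction

An open shop consists of machines $M_1,\dots,M_m$ and jobs $J_1,\dots,J_n$. Job $J_j$ needs $p_{ij}\ge0$ units of time on machine $M_i$, and its *length* is $\sum_i p_{ij}$. It may be rejected at a penalty $e_j\ge 0$. Operations may be preempted, but two operations that share a job or a machine may not overlap. By Gonzalez & Sahni [8], the optimal makespan of a set $S$ of accepted jobs is

$$C(S)=\max\Big\{\max_i\sum_{j\in S}p_{ij},\ \max_{j\in S}\sum_i p_{ij}\Big\},$$

and an optimal schedule can be found in polynomial time. We call $v(S)=\sum_{j\in S}e_j$ the *value* of $S$, and we write $\mathrm{Rej}(S)=\sum_{j\notin S}e_j$.

We study three ways of weighing time against rejection:

- The *deadline problem* maximizes $v(S)$ subject to $C(S)\le T$. We denote its optimum by $V^*(T)$.
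- The *budget problem* minimizes $C(S)$ subject to $\mathrm{Rej}(S)\le B$.
- The problem $O\,|\,pmtn\,|\,\mathrm{Rej}+C_{\max}$ minimizes the sum. Its counterpart on unrelated parallel machines is $R\,|\,pmtn\,|\,\mathrm{Rej}+C_{\max}$.

The sum objective goes back to Bartal, Leonardi, Marchetti-Spaccamela, Sgall & Stougie [3]. Hoogeveen, Skutella & Woeginger [11] gave $e/(e-1)$-approximation algorithms for both preemptive sum problems and proved both APX-hard. They state no explicit hardness constant, and we know of none in later work. Rejection budgets were studied by Gupta, Krishnaswamy, Kumar & Segev [9]. Davies, Guruswami & Ren [6] investigate the trade-off between makespan and the number of accepted jobs on unrelated machines without preemption, and leave its shape open.

The deadline problem is a packing integer program with bounded column sums. The closest work on such programs is by Chekuri, Quanrud & Torres [5], who give approximation ratios in terms of the width and the largest column sum. They also observe that programs of width 1 and column sums at most 2 can encode independent set. That encoding relies on capacities being respected exactly.

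**Table 1.** Guarantees and lower bounds. All lower bounds are proved in this paper. The starred ones use the Unique Games Theorem [16].

| Problem | Achievable | NP-hard |
|---|---|---|
| Deadline problem with makespan $tT$, $1\le t\le2$ | fraction $t-1$ | $t-1+\varepsilon$ |
| The same with job lengths at most $\delta T$, $0<\delta\le1$, $\delta\le t\le 1+\delta$ | fraction $t-\delta$ | $t-\delta+\varepsilon$ |
| Budget problem | $2$ | $2-\varepsilon$ |
| Open shop, sum objective | $e/(e-1)$ [11] | $1.14^*$ |
| Unrelated machines, sum objective | $e/(e-1)$ [11] | $1.06^*$ |
| Concurrent open shop, sum objective | $e/(e-1)$ [11, 15] | $e/(e-1)-\varepsilon$ |

**Deadlines and budgets.** The guarantees in the first three rows of Table 1 follow from the rounding method of Beck & Fiala [4]. Our contribution is that no polynomial time algorithm beats this method at any point of the trade-off. For instance, if the deadline must be met exactly and every job has length at most $\delta T$, then the threshold is precisely $1-\delta$.

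The obstacle to such a result is that a job needs almost its entire length for one long operation, but must also interfere with many other jobs. We arrange copies of the jobs in layers of rapidly growing size and let each job interfere only with earlier layers. This costs a negligible part of its length. Averaging over windows of layers then shows that one-way interference is as effective as mutual interference.

**Makespan plus penalties.** The same construction gives the bound 1.14. The bound 1.06 holds in the special case used for APX-hardness in [11], namely restricted assignment with unit penalties. The reduction given there cannot yield more than $33/32$, since its optimal values lie between $16q$ and $16.5q$. We do not close the gap to $e/(e-1)$ for these two problems. We do close it for the *concurrent* open shop, where the operations of a job may overlap.

**Organization of the paper.** Section 2 gives the matching algorithms. Section 3 presents the layered construction and the exact thresholds for deadlines and budgets. Section 4 proves the bounds 1.14 and 1.06, and Section 5 treats concurrent open shops.

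## 2. Positive results

We recall the argument of Beck & Fiala [4] in the form that we need.

**Lemma 1.** *Let all jobs have length at most $D$, and let $y\in[0,1]^n$. In polynomial time one can find a set $S$ with $v(S)\ge\sum_je_jy_j$ and $C(S)\le D+\max_i\sum_jp_{ij}y_j$.*

*Proof.* Let $F\neq\emptyset$ be the set of fractional coordinates of $y$. Call $M_i$ critical if $\sum_{j\in F}p_{ij}>D$. Fewer than $|F|$ machines are critical, so some nonzero direction supported on $F$ preserves all critical loads. Choose its sign so that $\sum_je_jy_j$ does not decrease, move until another coordinate becomes integral, and repeat. The load of a machine is unchanged while it is critical, and afterwards it grows by at most $D$. □

For the deadline problem, suppose that all lengths are at most $\delta T$ and that $\delta\le t\le1+\delta$. The choice $\delta=1$ covers all instances, since jobs longer than $T$ may be discarded. Maximize $\sum_j e_jy_j$ over all $y\in[0,1]^n$ with machine loads at most $T$, and apply Lemma 1 to $(t-\delta)y$. The result satisfies

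$$C(S)\le tT\qquad\text{and}\qquad v(S)\ge(t-\delta)V^*(T).\tag{1}$$

For the budget problem, try every possible length $D$ of the longest accepted job and reject all longer jobs. Minimize the largest fractional load subject to the budget, and apply Lemma 1. This is a 2-approximation. Minimizing the fractional load plus the fractional penalty instead gives a set $S$ with

$$C(S)+\mathrm{Rej}(S)\le 2\,C(S^*)+\mathrm{Rej}(S^*)\qquad\text{for every set }S^*.\tag{2}$$

## 3. Deadlines and budgets

### 3.1. The layered construction

A *conflict system* consists of a set $U$, partitioned into $q$ groups of size $r$, and a symmetric nonnegative rational $U\times U$ matrix $K$ with row sums at most $r$. For nonnegative functions $f,g$ on $U$ we write

$$|f|=\frac1q\sum_{u}f(u),\qquad \langle f,g\rangle=\frac1q\sum_u f(u)g(u).$$

A function $f:U\to[0,1]$ is *$t$-bounded* if its sum over each group is at most $t$. A set $I\subseteq U$ is *$\eta$-good* if it has at most one element in each group, $K\mathbf 1_I\le1$ on $U$, and $K\mathbf 1_I\le\eta$ on $I$.

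**Lemma 2.** *Fix $r$ and rationals $0<\gamma<\delta\le1$. From a conflict system with groups of size $r$, one can construct in polynomial time an open shop with job lengths at most $\delta$, total penalty $r$, and the following properties.*

*(a) If $I$ is $\eta$-good, then some set $S$ has $v(S)=|I|/q$ and $C(S)\le1+\eta$.*

*(b) Let $t,\alpha>0$ and $\beta,\eta\ge0$. Suppose that $\langle f,Kf\rangle\ge\alpha|f|^2-\beta|f|-\eta$ for every $t$-bounded $f$. Then every set $S$ with $C(S)\le t$ satisfies*

$$v(S)\le(1+\gamma)\Big(\frac{(t-\delta+\beta+2\gamma)^+}{\alpha}+\sqrt{\eta/\alpha}\Big).$$

*Proof.* Define the constants

$$M=\lceil r/\gamma\rceil,\qquad L=\lceil M/\gamma\rceil,\qquad N=\lceil (r+1)/\gamma\rceil.$$

For $1\le d<M$ put $\lambda_d=2(M-d)/M^2$. Note that $\sum_d\lambda_d\le1$.

For every $u\in U$ and every *layer* $\ell\in\{1,\dots,L\}$, there are $N^\ell$ jobs of type $(u,\ell)$, each with penalty $1/(qLN^\ell)$. Every job has its own *home machine*. There is also one *group machine* for every group and every layer. A job of type $(u,\ell)$ needs

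- time $\delta-\gamma$ on its home machine;
- time $N^{-\ell}$ on the machine of the group of $u$ in layer $\ell$;
- time $\lambda_dK(u',u)N^{-\ell}$ on the home machine of each job of type $(u',\ell-d)$, for all $u'\in U$ and $1\le d<\min\{M,\ell\}$.

All other processing times are zero. The total penalty is $|U|/q=r$, and every job has length at most

$$\delta-\gamma+\frac1N+\sum_d\lambda_d\,rN^{-d}\le\delta .$$

For a set $S$, let $f_\ell(u)$ be the fraction of the jobs of type $(u,\ell)$ that lie in $S$. Put $f_\ell=0$ for $\ell\notin\{1,\dots,L\}$. Then $\sum_\ell|f_\ell|=L\,v(S)$. The load of a group machine in layer $\ell$ is the sum of $f_\ell$ over the group. The home machine of a job $J$ of type $(u,\ell)$ has load

$$(\delta-\gamma)\,\mathbf 1[J\in S]+\sum_d\lambda_d\,(Kf_{\ell+d})(u).\tag{3}$$

For (a), accept all jobs of the types $(u,\ell)$ with $u\in I$. Group machines have load at most 1. By (3), the home machine of a rejected job has load at most 1, and that of an accepted job has load at most $\delta+\eta$.

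For (b), write $V=v(S)$. The group machines force every $f_\ell$ to be $t$-bounded. Hence so are the $W=L+M-1\le(1+\gamma)L$ window averages

$$F_k=\frac1M\sum_{\ell=k}^{k+M-1}f_\ell,\qquad k=2-M,\dots,L .$$

Every layer lies in $M$ windows, so $\sum_k|F_k|=LV$. The hypothesis and the Cauchy–Schwarz inequality give

$$\sum_k\langle F_k,KF_k\rangle\ge\alpha\frac{(LV)^2}{W}-\beta LV-\eta W.\tag{4}$$

Next we expand the left-hand side, as in van der Corput's inequality. Two layers at distance $d$ share $M-d$ windows, and $K$ is symmetric. Therefore

$$\sum_k\langle F_k,KF_k\rangle=\frac1M\sum_\ell\langle f_\ell,Kf_\ell\rangle+\sum_\ell\Big\langle f_\ell,\sum_d\lambda_dKf_{\ell+d}\Big\rangle .$$

Since $Kf_\ell\le r$, the first term is at most $(r/M)LV\le\gamma LV$. If $f_\ell(u)>0$, then some job of type $(u,\ell)$ is accepted, and (3) gives $\sum_d\lambda_d(Kf_{\ell+d})(u)\le t-\delta+\gamma$. So the second term is at most $(t-\delta+\gamma)LV$.

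Combine these bounds with (4) and divide by $W$. The number $z=LV/W$ then satisfies

$$\alpha z^2\le bz+\eta,\qquad\text{where } b=t-\delta+\beta+2\gamma.$$

Hence $z\le b^+/\alpha+\sqrt{\eta/\alpha}$. Since $V\le(1+\gamma)z$, the claim follows. □

### 3.2. The reduction

We start from the following problem.

**Label Cover**

*Input:* A bipartite multigraph on $X\cup Y$ in which all vertices of $X$ have the same degree, and a map $\pi_c:[r]\to[r']$ for each edge $c$.

*Goal:* Find a labeling $\psi$ of $X$ by $[r]$ and of $Y$ by $[r']$ that satisfies as many edges as possible. An edge $c=(x,y)$ is satisfied if $\pi_c(\psi(x))=\psi(y)$.

By the PCP theorem and parallel repetition [1, 17], for every $\sigma>0$ there are constants $r,r'$ for which the following two cases are NP-hard to distinguish: some labeling satisfies all edges, or no labeling satisfies more than a fraction $\sigma$ of them.

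We will use the following experiment twice. Let $y$ be the endpoint in $Y$ of a uniformly random edge. Then draw two edges $c=(x,y)$ and $c'=(x',y)$ at $y$, independently and uniformly. Both $x$ and $x'$ are uniform on $X$.

**Lemma 3.** *Fix a rational $\delta\in(0,1]$ and $\varepsilon>0$. For open shops with job lengths at most $\delta$, it is NP-hard to distinguish the following cases.*

*(Yes) Some set $S$ has $C(S)\le1$ and $v(S)=1$.*

*(No) Every set $S$ has $v(S)\le(C(S)-\delta)^++\varepsilon\,C(S)$.*

*Proof.* Choose positive rationals $\gamma\le\delta/2$ and $\sigma$ with $\gamma+8\gamma/\delta+2\sqrt\sigma\le\varepsilon$. Given a Label Cover instance for this $\sigma$, let $U=X\times[r]$ with groups $\{x\}\times[r]$, so that $q=|X|$. Define

$$K\big((x_1,a),(x_2,a')\big)=q\cdot\Pr\big[x=x_1,\ x'=x_2,\ \pi_c(a)\ne\pi_{c'}(a')\big].$$

This matrix is symmetric. Since $x$ is uniform, $K\mathbf 1_I\le1$ for every set $I$ with one element in each group. In particular, the row sums are at most $r$. We apply Lemma 2.

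If $\psi$ satisfies all edges, then always $\pi_c(\psi(x))=\pi_{c'}(\psi(x'))$. So $\{(x,\psi(x)):x\in X\}$ is $0$-good, and Lemma 2(a) gives the Yes case.

Now suppose that no labeling satisfies more than a fraction $\sigma$. Let $t>0$, let $f$ be $t$-bounded, and put

$$h_y(b)=\mathbb E\Big[\sum_{a:\,\pi_c(a)=b}f(x,a)\ \Big|\ y\Big].$$

Then $\sum_bh_y(b)\le t$ and $\mathbb E_y\sum_bh_y(b)=|f|$. Since $c$ and $c'$ are independent given $y$,

$$\langle f,Kf\rangle=\mathbb E_y\Big[\Big(\sum_bh_y(b)\Big)^2-\sum_bh_y(b)^2\Big]\ge|f|^2-t\,\mathbb E_y\max_bh_y(b).$$

Label each $y$ by a maximizer of $h_y$. Label each $x$ at random, choosing $a$ with probability at least $f(x,a)/t$. The expected fraction of satisfied edges is at least $\mathbb E_y\max_bh_y(b)/t$, and it is at most $\sigma$. Hence

$$\langle f,Kf\rangle\ge|f|^2-t^2\sigma .$$

Let $S\neq\emptyset$ and $t=C(S)$. The home operations give $t\ge\delta/2$, so $2\gamma\le4\gamma t/\delta$. By Lemma 2(b),

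$$v(S)\le(1+\gamma)\big((t-\delta)^++2\gamma+t\sqrt\sigma\big)\le(t-\delta)^++\Big(\gamma+\frac{8\gamma}\delta+2\sqrt\sigma\Big)t .$$

This is the No case. □

**Theorem 1.** *Fix rationals $0<\delta\le1$ and $\delta\le t\le1+\delta$, and consider preemptive open shops with job lengths at most $\delta T$. In polynomial time one can find a set $S$ with $C(S)\le tT$ and $v(S)\ge(t-\delta)V^*(T)$. Unless P = NP, the factor $t-\delta$ cannot be replaced by any larger constant.*

*Proof.* The guarantee is (1). For the lower bound, take $T=1$ in Lemma 3. In the Yes case $V^*(1)\ge1$. In the No case every set of makespan at most $t$ has value at most $t-\delta+2\varepsilon$, and $\varepsilon$ is arbitrary. □

**Theorem 2.** *The budget problem for preemptive open shops has a 2-approximation algorithm. Unless P = NP, it has no approximation algorithm with a smaller constant ratio, and no polynomial time algorithm achieves (2) with a constant $a<2$ in place of 2.*

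*Proof.* The algorithm was given in Section 2. For the lower bounds, use Lemma 3 with $\delta=1$ and a rational $\varepsilon<1$, and put $w=1/(1+\varepsilon)$.

Let $B$ be the total penalty minus 1. In the Yes case the optimal makespan is at most 1. In the No case $v(S)\ge1$ forces $C(S)\ge2w$. Letting $\varepsilon\to0$ proves the first lower bound.

For the second, multiply all penalties by $w$ and let $E$ be their new sum. Add a job of length 1 and penalty 2 on a new machine. In the Yes case, the assumed algorithm returns a solution of cost at most $a+E-w$. In the No case, consider a solution of makespan $C$.

- If it accepts the new job, then $C\ge1$, and the accepted old jobs have value at most $w((1+\varepsilon)C-1)=C-w$. The cost is at least $E+w$.
- If it rejects the new job, then the accepted old jobs have value at most $C$. The cost is at least $E+2$.

So the algorithm separates the two cases as soon as $a<2w$. □

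## 4. Makespan plus penalties

The instances of Lemma 3 reject most of the total penalty even in the Yes case, so they say little about the ordinary approximation ratio for the sum. We now build conflict systems with groups of size four. Throughout this section,

$$\alpha=0.475\qquad\text{and}\qquad\beta=0.135 .$$

### 4.1. Conflict systems with small groups

We need two external results. A *unique game* is a Label Cover instance in which all maps $\pi_c$ are permutations of one set $[h]$. The following statement was conjectured by Khot [12] and is proved in the recent preprint [16]. The regularity on $X$ may be assumed by [14].

**Unique Games Theorem.** *For every $\sigma>0$ there is an $h$ for which it is NP-hard to distinguish unique games where a fraction $1-\sigma$ of the edges can be satisfied from those where at most a fraction $\sigma$ can.*

For the second result, let $w$ be uniform in $\mathbb Z_4^h$. Obtain $w'$ by choosing each $w'_b$ independently and uniformly from $\mathbb Z_4\setminus\{w_b\}$. On one coordinate, this Markov chain is symmetric and all its nontrivial eigenvalues are $-1/3$.

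Let $\bar\Phi$ be the standard normal tail function. For $\mu=\bar\Phi(\theta)$, let $\Gamma(\mu)$ be the probability that two standard normal variables with correlation $-1/3$ both exceed $\theta$.

Finally, for a function $g$ on $\mathbb Z_4^h$, let $\mathrm{Inf}^{\le D}_b(g)$ be its total squared Fourier weight on the characters that involve coordinate $b$ and at most $D$ coordinates in all. This quantity is convex in $g$. If $g$ takes values in $[0,1]$, then these influences are at most 1 each and sum to at most $D$.

**Noise inequality** (Dinur, Mossel & Regev [7, Theorem 3.1]). *For every $\varepsilon>0$ there are $\tau>0$ and $D$, independent of $h$, with the following property. If $g:\mathbb Z_4^h\to[0,1]$ has $\mathrm{Inf}_b^{\le D}(g)<\tau$ for all $b$, then $\mathbb E[g(w)g(w')]\ge\Gamma(\mathbb Eg)-\varepsilon$.*

**Lemma 4.** *For all $\mu\in[0,1]$ we have $12\,\Gamma(\mu)\ge\alpha(4\mu)^2-\beta\cdot4\mu$.*

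*Proof.* We must show that $H(\mu)=3\Gamma(\mu)-1.9\mu^2+0.135\mu$ is nonnegative. Differentiation gives

$$\Gamma'(\mu)=2\bar\Phi(\sqrt2\,\theta),\qquad\Gamma''(\mu)=2\sqrt2\,e^{-\theta^2/2}.$$

So $H''$ vanishes exactly at $|\theta|=1.267\ldots$, which corresponds to $\mu_1=0.102\ldots$ and to $1-\mu_1$. The function $H$ is convex on $[\mu_1,1-\mu_1]$ and concave on the two outer intervals. Since $H(0)=0$ and $H(1)>0$, it suffices to treat the middle interval.

Let $\mu_0=\bar\Phi(1)=0.158655\ldots$. The derivative of a bivariate normal quadrant probability with respect to the correlation equals the density at the corner. Thus

$$\Gamma(\mu_0)=\mu_0^2-\frac1{2\pi}\int_0^{1/3}\frac{e^{-1/(1-s)}}{\sqrt{1-s^2}}\,ds\ \ge\ \mu_0^2-\frac1{2\pi}\int_0^{1/3}\frac{1-s}{e}\,ds=\mu_0^2-\frac5{36\pi e}.$$

The inequality follows by comparing the power series of the logarithms of the two integrands term by term. It gives $H(\mu_0)>0.0003$. Moreover, $\bar\Phi(\sqrt2)=0.078649\ldots$ gives $0<H'(\mu_0)<0.0041$. On the middle interval, the tangent at $\mu_0$ therefore shows that $H>0.0003-0.0041\cdot0.06>0$. □

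The next lemma uses the standard long code graph and influence decoding; see Khot, Kindler, Mossel & O'Donnell [13] and especially Austrin, Khot & Safra [2]. We include the proof because we also need to control $K\mathbf 1_I$ outside $I$.

**Lemma 5.** *By the Unique Games Theorem, for every $\eta>0$ it is NP-hard to distinguish the following cases for conflict systems with $r=4$ and all row sums equal to 3.*

*(Yes) There is an $\eta$-good set $I$ with $|I|\ge(1-\eta)q$.*

*(No) Every $f:U\to[0,1]$ satisfies $\langle f,Kf\rangle\ge\alpha|f|^2-\beta|f|-\eta$.*

*Proof.* Take $\tau$ and $D$ from the noise inequality for $\varepsilon=\eta/24$. Start from a unique game with $\sigma=\min\{\eta^2/2,\ \eta\tau^2/(96D)\}$.

Let $U=X\times\mathbb Z_4^h$. The group of $(x,z)$ consists of the four elements obtained by adding a constant vector to $z$. Draw $y,c,c'$ as in Section 3.2, draw $w,w'$ as above, and set

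$$u=(x,\,w\circ\pi_c),\qquad u'=(x',\,w'\circ\pi_{c'}).$$

The pair $(u,u')$ is symmetric and has uniform marginals. Define $K(u_1,u_2)=3\Pr[u'=u_2\mid u=u_1]$. Then $|f|=4\,\mathbb Ef(u)$ and $\langle f,Kf\rangle=12\,\mathbb E[f(u)f(u')]$.

Suppose that $\psi$ satisfies a fraction $1-\sigma$ of the edges. The set $I_0=\{(x,z):z_{\psi(x)}=0\}$ has one element in each group. Given $c$, $c'$ and $w$, the probability that $u'\in I_0$ is at most $1/3$. Hence $K\mathbf 1_{I_0}\le1$.

This probability is zero if $u\in I_0$ and both edges are satisfied. Let $\xi(x)$ be the probability, given $x$, that $c$ or $c'$ is not satisfied. Since $w\circ\pi_c$ is independent of $(c,c')$, we get $(K\mathbf 1_{I_0})(x,z)\le\xi(x)$ on $I_0$. As $\mathbb E\xi\le2\sigma\le\eta^2$, at most a fraction $\eta$ of the vertices $x$ have $\xi(x)>\eta$. Deleting their elements from $I_0$ gives the required set.

Now suppose that at most a fraction $\sigma$ can be satisfied. Given $f$, put $g_y(w)=\mathbb E[f(x,w\circ\pi_c)\mid y]$, where the expectation is over $c$. Then

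$$\langle f,Kf\rangle=12\,\mathbb E[g_y(w)g_y(w')].$$

Call $y$ *influential* if $\mathrm{Inf}^{\le D}_b(g_y)\ge\tau$ for some $b$, and label it by such a $b$. By convexity, at least a fraction $\tau/2$ of the edges $c=(x,y)$ at an influential $y$ have

$$\mathrm{Inf}^{\le D}_{\pi_c^{-1}(b)}\big(f(x,\cdot)\big)\ge\tau/2 .$$

Each $f(x,\cdot)$ has at most $2D/\tau$ coordinates with influence at least $\tau/2$. Label $x$ by a random one of them, if there is one. In expectation, this satisfies at least a fraction $\tau^2/(4D)$ of the edges at each influential vertex. So $y$ is influential with probability at most $4D\sigma/\tau^2\le\eta/24$.

Apply the noise inequality at all other vertices. Since $\Gamma\le1$, this gives $\langle f,Kf\rangle\ge12\,\mathbb E_y\Gamma(\mu_y)-\eta$, where $\mu_y$ is the mean of $g_y$. We have $\mathbb E_y[4\mu_y]=|f|$, so Lemma 4 and Jensen's inequality complete the proof. □

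### 4.2. Open shops and unrelated machines

**Theorem 3.** *By the Unique Games Theorem, it is NP-hard to approximate $O\,|\,pmtn\,|\,\mathrm{Rej}+C_{\max}$ within a factor of $1.14$.*

*Proof.* Apply Lemma 2 with $\delta=1$ and $\gamma=\eta$ to the systems of Lemma 5. Multiply all penalties by $\alpha$, so that they sum to $4\alpha$. Add a job of length 1 and penalty 3 on a new machine.

In the Yes case, Lemma 2(a) gives a solution of cost at most $1+\eta+\alpha(3+\eta)=2.425+O(\eta)$.

In the No case, a solution of cost below 3 accepts the new job, so its makespan $C$ lies in $[1,3]$. By Lemma 2(b), the scaled penalties of the other accepted jobs sum to at most $C-1+\beta+O(\sqrt\eta)$. Its cost is therefore at least

$$1+4\alpha-\beta-O(\sqrt\eta)=2.765-O(\sqrt\eta).$$

Since $2.765/2.425>1.14$, a sufficiently small $\eta$ proves the theorem. □

On unrelated machines a job needs only one of its machines, so conflicts have to be encoded differently.

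**Theorem 4.** *By the Unique Games Theorem, it is NP-hard to approximate $R\,|\,pmtn,\ e_j\equiv1,\ p_{ij}\in\{p_j,\infty\}\,|\,\mathrm{Rej}+C_{\max}$ within a factor of $1.06$. This holds even if every job can run on at most two machines.*

*Proof.* Take a system from Lemma 5, and create a machine $M_u$ for every $u\in U$. There are three kinds of jobs.

- For each $u$ there is a *blocking job* of size 1 that can run only on $M_u$.
- For each ordered pair $(u,u')$ there are $\lceil1/\eta\rceil$ equal *pair jobs* of total size $K(u,u')/4$. They can run on $M_u$ and $M_{u'}$, and each has size at most $\eta$.
- There are $20q$ *dummy jobs* of size 1, each with a new machine of its own.

Every job has penalty $\alpha/(4q)$. Scaling all times and penalties by a common factor turns this into $e_j\equiv1$.

In the Yes case, reject exactly the blocking jobs outside $I$. Put the jobs of the pair $(u,u')$ on $M_{u'}$ if $u\in I$ and $u'\notin I$, and on $M_u$ otherwise. The load of $M_u$ is then

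$$\tfrac34+\tfrac14(K\mathbf 1_I)(u)\le1\quad\text{if }u\notin I,\qquad 1+\tfrac14(K\mathbf 1_I)(u)\le1+\eta\quad\text{if }u\in I.$$

The cost is at most $1+3\alpha/4+O(\eta)=1.35625+O(\eta)$.

In the No case, consider a solution of cost at most 2 and makespan $C$. It rejects at most $8q/\alpha<17q$ jobs. Hence some dummy job is accepted, so $C\ge1$, and the rejected pair jobs have total size at most $17q\eta$.

Let $A\subseteq U$ index the accepted blocking jobs, and let $z=|A|/q$. Accepted jobs of pairs in $A\times A$ must run on the machines of $A$. Therefore

$$C|A|\ge|A|+\frac q4\langle\mathbf 1_A,K\mathbf 1_A\rangle-17q\eta .$$

With Lemma 5 this gives $\alpha z^2\le(4(C-1)+\beta)z+69\eta$, and so $\alpha z\le4(C-1)+\beta+O(\sqrt\eta)$. The cost is at least

$$C+\alpha\Big(1-\frac z4\Big)\ge1+\alpha-\frac\beta4-O(\sqrt\eta)=1.44125-O(\sqrt\eta).$$

Finally, $1.44125/1.35625>1.06$. □

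## 5. Concurrent open shops

If the operations of a job may overlap, then the makespan is simply the largest machine load. Li & Cui [15] study the resulting problem as vector scheduling with rejection.

The rounding of [11] applies unchanged. Solve the linear relaxation, draw $\theta$ uniformly from $[1/e,1]$, and accept the jobs with $y_j\ge\theta$. Loads grow by at most the factor $1/\theta$, whose mean is $e/(e-1)$. Job $J_j$ is rejected with probability at most $(1-y_j)\,e/(e-1)$. Trying all relevant thresholds removes the randomness.

We show that this algorithm is optimal, using the following theorem.

**Balanced coloring theorem** (Guruswami & Lee [10]). *For all integers $Q,k\ge2$ and every $\varepsilon>0$, it is NP-hard to distinguish the following cases for a $Qk$-uniform hypergraph. (Yes) There is a $k$-coloring in which every hyperedge contains every color at least $Q-1$ times. (No) Every set with at least a fraction $\varepsilon$ of the vertices contains a hyperedge.*

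**Theorem 5.** *Unless P = NP, makespan plus rejection penalties in concurrent open shops cannot be approximated within any constant smaller than $e/(e-1)$.*

*Proof.* Take $Q=k$ large. Put $s_0=\lceil k/e\rceil$, let $t_s=k/(s+1)$ for $s_0\le s<k$, and let $t_k=0$.

For each $s$ with $s_0\le s<k$, build a separate copy of the hypergraph, with a job for each vertex and a machine for each hyperedge. In copy $s$, a job needs time $1/(k(s+1))$ on every hyperedge that contains it. The jobs of this copy share the total penalty $t_s-t_{s+1}$ equally.

In the Yes case, accept the $s$ largest color classes in copy $s$. They meet each hyperedge in at most $k^2-(k-s)(k-1)\le k(s+1)$ vertices, so the makespan is at most 1. The cost is at most

$$1+\sum_{s=s_0}^{k-1}(t_s-t_{s+1})\Big(1-\frac sk\Big).$$

Here $1-s/k=1-1/t_s+1/k$, and the last term of the sum equals $1/k$. As $k\to\infty$, the bound therefore tends to $1+\int_1^e(1-1/t)\,dt=e-1$.

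In the No case, consider a solution of makespan $C$. A fully accepted hyperedge of copy $s$ has load $t_s$. So in every copy with $t_s>C$, at least a fraction $1-\varepsilon$ of the jobs is rejected. The penalties of these copies sum to at least $(t_{s_0}-C)^+$. The cost is thus at least

$$C+(1-\varepsilon)(t_{s_0}-C)^+\ge(1-\varepsilon)\,t_{s_0},$$

which tends to $e$ as $k\to\infty$ and $\varepsilon\to0$. □

Consequently, any improvement on the open shop guarantee of [11] must use the fact that the makespan is at least the length of every accepted job.
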